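\documentclass{article}

\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\clip}[1]{\left[#1\right]_0^1}
\newcommand{\bE}{\mathbb{E}}

\title{Sharing without a forecast:\\ Partial resource pooling with unknown arrival rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Nandigam, Jog, Manjunath, Nair and Prabhu showed that two Erlang-B
providers can always lower both of their blocking probabilities by
lending servers to each other. The terms that achieve this depend on
both offered loads, whereas an agreement is usually signed before the
loads are known. We study how far this dependence can be removed in
their setting of Poisson arrivals, call repacking and no payments.

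First, the ratio of the loads is enough. For each ratio, each of their
two sharing models has exactly one configuration that is mutually
beneficial, and Pareto-efficient within the model, at every traffic
volume. Second, if only the ratio of the mean holding times is known,
a rule with three memory states strictly benefits both providers for
all arrival rates and all holding time distributions with that ratio
of means. No memoryless rule does so. For fixed numbers of servers,
$M$ memory states secure each provider a fraction $1-O(1/M)$ of its
gain under the efficient bounded overflow configuration just
mentioned, uniformly in the arrival rates. For exponential holding
times with equal means, we prove that the order $1/M$ is optimal among
all $M$-state rules that never harm a provider. Finally, if the mean
holding times are unknown too, then an insensitive finite-memory rule
that never harms a provider yields no gain at all.
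\end{abstract}

\section{Introduction}
\label{sec:intro}

Operators of cellular networks, data centres and hospitals keep costly
capacity idle in order to absorb random peaks in demand. Two such
operators can help each other, since one is often short of servers
when the other has some to spare. But a server that has been lent
cannot be recalled in the middle of a call, so every loan puts the
lender's own customers at risk. When there are no payments, each
operator will want an assurance that it loses fewer calls with the
agreement than without it.

Nandigam, Jog, Manjunath, Nair and Prabhu \cite{NJMNP} gave such an
assurance for two Erlang-B systems. They introduced two families of
partial sharing rules, the \emph{bounded overflow} model and the
\emph{probabilistic} model. They proved that for every pair of offered
loads, each family contains a configuration that strictly benefits
both providers, and they found its Pareto frontier. The configuration
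is chosen after the loads are given. In practice the agreement comes
first, and the loads then change from season to season. This paper
asks how far the order of the quantifiers can be reversed: \emph{can
one rule be mutually beneficial for all loads?}

The closest earlier result of this kind that we know is due to Smith
and Whitt \cite{SW81}. It implies that if the providers have the same
load per server, then full pooling benefits both at every volume. For
unequal loads per server this fails. Virtual partitioning \cite{BM98}
uses trunk reservation to protect a class against overload in the
others. It is a memoryless rule, and we shall see that no memoryless
rule that lends servers can give an exact guarantee at all arrival
rates. Partial pooling has also been studied for redundancy systems
\cite{MMNP19}, and pooling with payments in \cite{KSvH15,RNV20},
in each case for given traffic parameters. Credit schemes, such as the
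one in \cite{ZF26}, need no demand statistics, but they allocate the
resource afresh in every round, so an owner can always take its share
back.

The example that opens \cite{NJMNP} illustrates our starting point.
Provider $P_1$ has 85 servers and a load of 88 Erlangs, and $P_2$ has
59 servers and a load of 70 Erlangs. Full pooling harms $P_1$. Let
$P_2$ lend without restriction, and choose the limit on loans by $P_1$
so that, \emph{at the times when all 144 servers are busy}, $P_1$ has
85 calls in progress on average. The limit is about $4.2$ servers,
where the fraction is realized by randomization. This configuration
strictly benefits both providers. It continues to do so, and stays on
the Pareto frontier, when both loads are multiplied by any positive
number. A finite memory can then enforce the same condition
exactly, without being told the arrival rates.

The paper proceeds as follows. Section~\ref{sec:model} sets up the
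model. Section~\ref{sec:volume} shows that the condition in the
example is necessary and sufficient for a guarantee at all volumes,
within a class of product-form rules that includes both models of
\cite{NJMNP}. It also treats any number of providers.
Section~\ref{sec:memory} constructs rules that use only the ratio of
the mean holding times. They are mutually beneficial at all arrival
rates, and with $M$ memory states they give up a fraction $O(1/M)$ of
the gain, for fixed numbers of servers. Section~\ref{sec:lower} proves
three lower bounds, none of which assumes a product form. Some memory
is necessary; the order $1/M$ is optimal when the means are equal; and
without information on the means, finite memory cannot guarantee a
gain that is uniform over holding time distributions.
Section~\ref{sec:discuss} discusses the scope of the results. The two
longer proofs are in the appendices.

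\section{Model and Preliminaries}
\label{sec:model}

Provider $P_i$, $i\in\{1,2\}$, owns $N_i\ge1$ servers, and
$N=N_1+N_2$. Its calls arrive in a Poisson stream of rate
$\lambda_i>0$ and have positive i.i.d.\ holding times with finite mean
$1/\mu_i$. The streams and the holding times are independent. The
offered load is $a_i=\lambda_i/\mu_i$. We call $\theta=a_1/a_2$ the
\emph{mix} and $a_1+a_2$ the \emph{volume}. Calls are not preempted,
and blocked calls are lost. As in \cite{NJMNP}, calls are repacked, so
the occupancy is a vector $n=(n_1,n_2)$ with $|n|:=n_1+n_2\le N$. We
call $n$ \emph{full} if $|n|=N$.

On its own, $P_i$ has blocking probability $E(N_i,a_i)$, where
\[
  E(j,a)=\frac{a^j/j!}{\sum_{k=0}^j a^k/k!}.
\]
Let $B_i$ be its steady state blocking probability under a sharing
rule. Its \emph{gain} is the additional load that it carries,
\begin{equation}
  \label{eq:gain}
  g_i:=a_i\bigl(E(N_i,a_i)-B_i\bigr)
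      =\bE[n_i]-a_i\bigl(1-E(N_i,a_i)\bigr).
\end{equation}
The second equality is Little's law.

\begin{definition}
  A rule is \emph{safe} for given traffic if $g_1,g_2\ge0$. Following
  \cite{NJMNP}, it is \emph{QoS-stable} if $g_1,g_2>0$. It is
  \emph{insensitive} if $B_1$ and $B_2$ depend on the holding time
  distributions only through their means.
\end{definition}

\subsection{Sharing profiles}

The net loan to $P_1$ in state $n$ is
$d(n)=(n_1-N_1)^+-(n_2-N_2)^+$. A \emph{profile} is a function
$\psi:\{-N_1,\dots,N_2\}\to[0,1]$ with $\psi(0)=1$ that is
nonincreasing as $d$ moves away from $0$ in either direction. Put
\[
  \Phi(n)=\begin{cases}\psi(d(n))&\text{if }|n|\le N,\\
    0&\text{otherwise,}\end{cases}
  \qquad
  W(n)=\prod_i\frac{a_i^{n_i}}{n_i!},
  \qquad
  G(\psi)=\sum_n\Phi(n)W(n).
\]
The rule with profile $\psi$ admits a call of $P_i$ in state $n$ with
probability $\Phi(n+e_i)/\Phi(n)$, where $e_i$ is the $i$th unit
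vector. In particular, it admits the call whenever $n_i<N_i$ and a
server is free. The \emph{trivial} profile, which vanishes for
$d\ne0$, is no pooling.

We use the standard insensitivity theorem \cite{BLL84,Zachary07} in
the following form. Under such a rule, for arbitrary holding time
distributions, the stationary probability of $n$ is
$\Phi(n)W(n)/G(\psi)$. Given $n$, the residual holding times are
independent and have the stationary excess distributions.

Write $\clip{y}=\min(1,\max(0,y))$. The two models of \cite{NJMNP} are
indexed by a configuration $x\in[0,1]^2$. With $k_i=x_iN_i$, their
profiles are given, for $j\ge1$, by
\begin{align*}
  &\text{bounded overflow:}&
  \psi(j)&=\clip{k_2-j+1},&\psi(-j)&=\clip{k_1-j+1};\\
  &\text{probabilistic:}&
  \psi(j)&=x_2^{\,j},&\psi(-j)&=x_1^{\,j}.
\end{align*}
A configuration is \emph{Pareto-efficient} if it is QoS-stable and no
configuration of the same model lowers one blocking probability
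without raising the other. We call $x$ a \emph{boundary} configuration
if $\max(x_1,x_2)=1$.

\begin{lemma}[{\cite[Theorems 1 and 2, Lemma 5]{NJMNP}}]
  \label{lem:source}
  In both models, $B_i$ is strictly increasing in $x_i$ and strictly
  decreasing in the other coordinate. The Pareto-efficient
  configurations are exactly the QoS-stable boundary configurations.
\end{lemma}

\subsection{Rules with finite memory}

A rule with $M$ \emph{memory states} keeps a variable $z$ in a set of
size $M$. At each arrival or departure it observes the kind of event,
the provider concerned, and $(n,z)$. It then draws the new value of
$z$, together with the admission decision if the event is an arrival,
from a fixed distribution that depends only on this observation. The
memory may also jump spontaneously, at fixed rates that depend on
$(n,z)$. The rule does not observe the ages or the holding times of
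calls. The \emph{memoryless} rules, with $M=1$, include all profiles
and all trunk reservation rules.

Let $\Gamma$ be the directed graph of possible transitions between the
pairs $(n,z)$ that can be reached from the initial, empty state. It
does not depend on the traffic. We take $\Gamma$ to be strongly
connected. This is harmless, since a long-run guarantee that holds
almost surely holds in each closed class, and each closed class
contains an empty state and so defines a rule by itself. The lower
bounds use only holding times that are mixtures of at most two
exponentials, for which the system is a finite irreducible Markov
chain.

\subsection{Properties of the Erlang formula}

Let $H_a(j)=1/E(j,a)$, so that $H_a(0)=1$ and
\begin{equation}
  \label{eq:rec}
  H_a(j)=1+\frac ja H_a(j-1)\qquad(j\ge1).
\end{equation}
The following facts are elementary.

\begin{lemma}
  \label{lem:H}
  The function $H_a$ is strictly increasing and strictly convex on
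  $\mathbb{Z}_+$. If $(p_j)$ is a finitely supported distribution on
  $\mathbb{Z}_+$ and $\beta_j=p_j-(j+1)p_{j+1}/a$, then
  $\sum_j\beta_jH_a(j)=1$.
\end{lemma}

\begin{proof}
  We have $H_a(j)=\sum_{k\ge0}\binom jk k!\,a^{-k}$. Taking first or
  second differences replaces $\binom jk$ by $\binom j{k-1}$ or
  $\binom j{k-2}$, and leaves a positive sum. By \eqref{eq:rec}, the
  coefficient of each $p_j$ in $\sum_j\beta_jH_a(j)$ is $1$.
\end{proof}

\section{Efficient Configurations for an Unknown Volume}
\label{sec:volume}

In this section the mix $\theta$ is known and the volume is not. The
full states are $(N_1+d,N_2-d)$ for $-N_1\le d\le N_2$. Under the
profile $\psi$, their probabilities are proportional to
$b_d\theta^d\psi(d)$, where $b_d=\binom N{N_1+d}$. The law of $n$
given that the system is full is therefore the same at every volume.

\begin{definition}
  The profile $\psi$ is \emph{balanced} at $\theta$ if
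  \[
    D(\psi,\theta):=\sum_{d=-N_1}^{N_2}d\,b_d\,\theta^d\,\psi(d)=0,
  \]
  that is, if $\bE\bigl[n_i\bigm||n|=N\bigr]=N_i$ for $i=1,2$.
\end{definition}

\begin{theorem}
  \label{thm:balance}
  A profile is safe at all loads with mix $\theta$ if and only if it
  is balanced at $\theta$. A nontrivial profile that is balanced at
  $\theta$ is QoS-stable at all these loads.
\end{theorem}

Necessity is to be expected. Under extreme load each provider can keep
its own servers busy, so it must be left that many on average. The
theorem says that this one condition also protects both providers in
light and moderate traffic. The reason is the next lemma: a provider
cannot lose if, at the moments when it is refused, it holds on average
at least as many servers as it owns.

\begin{lemma}
  \label{lem:blocked}
  Under any profile, let $Y_i$ have the law of $n_i$ as seen by a
  blocked call of $P_i$. If $\bE[Y_i]\ge N_i$, then
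  $B_i\le E(N_i,a_i)$. The inequality is strict unless $Y_i=N_i$
  almost surely.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:balance}]
  Suppose that $\psi$ is balanced. A call of $P_i$ is blocked in every
  full state, and by balance these states contribute zero to
  $\bE[Y_i-N_i]$. In any other state it can be blocked only if
  $n_i\ge N_i$. Hence $\bE[Y_i]\ge N_i$, and Lemma~\ref{lem:blocked}
  shows that $\psi$ is safe. If $\psi$ is nontrivial, some full state
  with $n_i\ne N_i$ has positive probability, so $g_i>0$.

  Conversely, take the loads $t(\theta,1)$ and let $t\to\infty$. The
  state $(N_1,N_2)$ has weight of order $t^N$, and the states that are
  not full have weight $O(t^{N-1})$. Thus, uniformly over profiles,
  \begin{equation}
    \label{eq:limit}
    g_i\longrightarrow\bE\bigl[n_i\bigm||n|=N\bigr]-N_i .
  \end{equation}
  The two limits sum to zero. If both are nonnegative, $\psi$ is
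  balanced.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blocked}]
  Let $p_j=P(n_i=j)$. By PASTA, an arriving call of $P_i$ finds
  $n_i=j$ and is blocked with probability
  \[
    \frac1{G(\psi)}\sum_{n:\,n_i=j}\bigl(\Phi(n)-\Phi(n+e_i)\bigr)W(n)
    =p_j-\frac{(j+1)p_{j+1}}{a_i}.
  \]
  Lemma~\ref{lem:H} now gives $1/B_i=\bE[H_{a_i}(Y_i)]$. The same
  lemma gives a slope $s>0$ such that
  $H_{a_i}(j)\ge H_{a_i}(N_i)+s(j-N_i)$, with equality only at
  $j=N_i$. Put $j=Y_i$ and take expectations.
\end{proof}

\subsection{The common point of the Pareto frontiers}

\begin{corollary}
  \label{cor:unique}
  Fix $\theta>0$ and either of the two models. Exactly one
  configuration $x^*(\theta)$ is Pareto-efficient at all loads with
  mix $\theta$. It is the unique balanced boundary configuration. As
  the volume tends to infinity, the set of safe boundary
  configurations shrinks to $x^*(\theta)$.
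\end{corollary}

\begin{proof}
  Move along the boundary from $(1,0)$ through $(1,1)$ to $(0,1)$. The
  first leg raises $\psi$ on $d>0$, and the second lowers it on $d<0$.
  So $D$ increases continuously and strictly, from a negative value to
  a positive one, and has exactly one zero. The first two claims
  follow from Theorem~\ref{thm:balance} and Lemma~\ref{lem:source}.
  Since \eqref{eq:limit} is uniform, every limit point of safe
  boundary configurations is balanced, which proves the last claim.
\end{proof}

The four bargaining solutions considered in \cite{NJMNP} are safe
boundary configurations. They therefore all converge to $x^*(\theta)$
as the volume grows. When $\theta=N_1/N_2$, the configuration
$x^*(\theta)$ is full pooling, and we recover the case covered by
\cite{SW81}. For an asymmetric example, take $N_1=N_2=1$ and
$(a_1,a_2)=(2t,t)$. Then $x^*=(1,1/4)$, and for every $t>0$,
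\[
  B_1=\frac{3t/2+3t^2}{1+3t+3t^2}<\frac{2t}{1+2t},
  \qquad
  B_2=\frac{3t^2}{1+3t+3t^2}<\frac t{1+t}.
\]

A single profile can do no more than this. If $\psi$ is nontrivial,
then $D(\psi,\theta)$ is strictly increasing in $\theta$, so $\psi$ is
safe at all volumes for at most one mix.

\subsection{More than two providers}

Consider $J\ge2$ providers, with $N=\sum_iN_i$. Give $P_i$ a borrowing
limit $h_i\in[0,N-N_i]$, and admit its calls with probability
$\Phi(n+e_i)/\Phi(n)$, where
\[
  \Phi(n)=\mathbf 1_{\{|n|\le N\}}\prod_{i=1}^J\clip{N_i+h_i-n_i+1}.
\]
For $J=2$ this is the bounded overflow model.

\begin{theorem}
  \label{thm:many}
  For every $a\in(0,\infty)^J$ there are borrowing limits, with
  $h_j=N-N_j$ for some $j$, under which every provider has a strictly
  positive gain at the loads $ta$, for all $t>0$.
\end{theorem}

\begin{proof}
  For $u$ in the probability simplex, put
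  $h_i=(N-N_i)u_i/\max_ju_j$. Let $y_i(u)$ be the mean of $n_i$ given
  that the system is full. It is continuous in $u$, does not depend on
  $t$, and satisfies $\sum_iy_i=N$. If $u_i=0$ then $y_i\le N_i$.
  Hence every $u$ lies in the closed set $\{y_i\ge N_i\}$ for some $i$
  with $u_i>0$. By the Knaster--Kuratowski--Mazurkiewicz lemma, closed
  sets with this covering property have a common point. At that point
  $y_i=N_i$ for all $i$.

  Choose $j$ with $h_j=N-N_j\ge1$. For every $i\ne j$, the full state
  $(N_1,\dots,N_J)+e_j-e_i$ has positive probability. So for every
  provider $i$, including $j$, some full state with $n_i\ne N_i$ has
  positive probability. Lemma~\ref{lem:blocked} and the first
  paragraph of the proof of Theorem~\ref{thm:balance} now apply
  unchanged.
\end{proof}

\section{Sharing with Unknown Arrival Rates}
\label{sec:memory}

We return to two providers and suppose that neither arrival rate is
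known. Our benchmark is the gain $g_i^*$ under the bounded overflow
configuration $x^*(\theta)$, which is Pareto-efficient and requires
knowledge of $\theta$.

An approximate estimate of $\theta$ will not do. By
Theorem~\ref{thm:balance}, any imbalance, however small, harms one
provider at a high enough volume. We instead let the memory fluctuate,
and arrange that its errors cancel exactly for every $\theta$.

\begin{theorem}
  \label{thm:upper}
  Fix $N_1$, $N_2$ and the ratio $\mu_1/\mu_2$. For every $M\ge3$
  there is a rule with at most $M$ memory states that has the
  following properties for all arrival rates and all holding time
  distributions with this ratio.
  \begin{enumerate}
  \item It is insensitive and QoS-stable.
  \item $g_i\ge(1-C/M)\,g_i^*$ for $i=1,2$, where $C$ depends only on
    $N_1$ and $N_2$.
  \end{enumerate}
\end{theorem}

The bound in Statement~2 is multiplicative, and holds even when the
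volume or the mix tends to $0$ or $\infty$. The constructions rest on
the following way of averaging profiles.

\begin{lemma}
  \label{lem:mix}
  Let $\psi_0,\dots,\psi_m$ be profiles and let $c_0,\dots,c_m>0$.
  There is a rule with $m+1$ memory states, which depends on the
  traffic only through $\mu_1/\mu_2$, whose blocking probabilities are
  those of the profile
  \[
    \Psi_\theta=\sum_{z=0}^m w_z\psi_z,
    \qquad
    w_z=\frac{c_z\theta^{-z}}{\sum_{y=0}^m c_y\theta^{-y}}.
  \]
\end{lemma}

\begin{proof}
  In memory state $z$, admit calls according to $\psi_z$. The memory
  changes only when a call is blocked in the state $(N_1,N_2)$. There,
  a blocked call of $P_2$ moves it from $z$ to $z+1$ with probability
  $\kappa c_{z+1}/\mu_2$, and a blocked call of $P_1$ moves it from
  $z+1$ to $z$ with probability $\kappa c_z/\mu_1$. With
  $\kappa=\min(\mu_1,\mu_2)/\max_zc_z$, these probabilities depend
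  only on $\mu_1/\mu_2$. The two moves occur at rates
  $\kappa c_{z+1}a_2$ and $\kappa c_za_1$, which are in detailed
  balance with $w$.

  Let $\nu$ give mass $w_z\psi_z(d(n))W(n)$ to $(n,z)$, with
  independent stationary excess residual holding times. By the
  insensitivity theorem, $\nu$ is invariant for the semigroup $T_t$ of
  the system with frozen memory. Let $K$ be the bounded generator of
  the memory moves. These moves leave the calls untouched, and occur
  only where $\psi_z(d(n))=1$ for all $z$. Hence $\nu K=0$. The
  semigroup of the actual system satisfies
  $S_t=T_t+\int_0^tT_sKS_{t-s}\,ds$, so $\nu S_t=\nu$.

  The system is empty whenever the $M/G/\infty$ queue fed by all the
  arrivals is empty, and the memory states in successive idle periods
  of that queue form an irreducible finite chain. So the process is
  regenerative with finite mean cycle length, and its stationary law
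  is $\nu$, normalized. Summing over $z$ gives the occupancy law of
  $\Psi_\theta$, which determines $B_i$ by \eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, Statement~1 for $M=3$]
  Take $m=2$, $c_0=c_1=c_2=1$ and $v=\min(b_{-1},b_1)$. Let
  $\psi_0(-1)=v/b_{-1}$ and $\psi_2(1)=v/b_1$, and let all other
  values $\psi_z(d)$ with $d\ne0$ be zero. Thus $P_2$ may borrow one
  server in memory state $0$, nobody borrows in state $1$, and $P_1$
  may borrow one server in state $2$. For every $\theta$,
  \[
    (1+\theta^{-1}+\theta^{-2})\,D(\Psi_\theta,\theta)
    =-v\theta^{-1}+\theta^{-2}\cdot v\theta=0 .
  \]
  So $\Psi_\theta$ is nontrivial and balanced. By Lemma~\ref{lem:mix}
  and Theorem~\ref{thm:balance}, the rule is insensitive and
  QoS-stable.
\end{proof}

The cancellation has a general form. A full state with net loan $d$
and memory $z$ has a weight that depends on $\theta$ only through the
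factor $\theta^{d-z}$. If we balance the loans separately for each
value of $z-d$, they are balanced for every $\theta$. This is the
classical statistical device of removing an unknown parameter by
conditioning on a sufficient statistic, which also underlies von
Neumann's method of simulating a fair coin \cite{vN51}.
Appendix~\ref{app:upper} uses it to complete the proof of
Theorem~\ref{thm:upper}.

\section{Limits of Finite Memory: Lower bounds}
\label{sec:lower}

The results of this section apply to all finite-memory rules as
defined in Section~\ref{sec:model}. Such a rule need not be reversible
or insensitive, and it may refuse a provider the use of its own
servers.

\subsection{Memory is necessary}

\begin{theorem}
  \label{thm:memoryless}
  Fix exponential holding times with rates $\mu_1$ and $\mu_2$. The
  only memoryless rule that is safe for all arrival rates is no
  pooling.
\end{theorem}

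\begin{proof}
  We claim that a call of $P_1$ is admitted with probability one in
  any state $n$ that can be reached from the empty state with at most
  $N_1-1$ admissions of $P_1$. Fix $\lambda_2$ and let
  $\lambda_1\to0$. All transition rates stay bounded, so the balance
  equations give $\pi(y)\ge c\,\pi(x)q(x,y)$ for the stationary law
  $\pi$, the rates $q$, and some constant $c>0$. Applying this along
  paths of departures shows that $\pi(0)$ is bounded away from zero.
  Applying it along the path to $n$ gives
  $\pi(n)\ge c'\lambda_1^{N_1-1}$. Since
  $B_1\le E(N_1,a_1)=O(\lambda_1^{N_1})$, the claim follows. The
  symmetric claim holds for $P_2$.

  Consequently $(0,j)$ can be reached with no admission of $P_1$ for
  $j\le N_2$, and $(i,j)$ can be reached with $i$ such admissions for
  $i<N_1$. In all these states $P_1$ is admitted. Suppose that $P_2$
  is admitted with positive probability in some state $(i,N_2)$ with
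  $i<N_1$. Repeated use of the claim then takes us from $(i,N_2+1)$ to
  $(N_1-1,N_2+1)$ and shows that $P_1$ is admitted there. That state
  is full, a contradiction. So $P_2$ never borrows. The same argument
  with the providers exchanged completes the proof.
\end{proof}

\subsection{The order $1/M$ is optimal}

\begin{theorem}
  \label{thm:lower}
  Let the holding times be exponential with $\mu_1=\mu_2=1$, and
  consider a rule with $M$ memory states that is safe for all arrival
  rates. Put $\gamma=1/(10N^2M)$. For all sufficiently large $t$, at
  the loads $t(N_1,N_2)$,
  \[
    g_1+g_2\le(1-\gamma)(g_1^*+g_2^*).
  \]
  Moreover, at these loads some bounded overflow configuration gives
  each provider $P_i$ a gain of at least $(1+\gamma)g_i$.
\end{theorem}

The last sentence shows that the loss is not due to our choice of
benchmark on the Pareto frontier. The idea of the proof is that a safe
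rule must sometimes refuse $P_1$ a free server when $P_1$ is slightly
the busier provider. With $M$ states it cannot reliably detect a
relative change of order $1/M$ in an arrival rate, so it also refuses
calls when full pooling would be right. Limits of this kind on
finite-memory inference go back to Hellman and Cover \cite{HC70}. The
use of the tree theorem to prove them is due to Leighton and Rivest
\cite{LR86}.

\begin{proof}
  Assume without loss of generality that $N_1\ge N/2$. The chain
  $(n,z)$ has at most $V=M(N+1)(N+2)/2$ states. We compare the loads
  \[
    a=t(N_1,N_2)\qquad\text{and}\qquad
    a'=t\bigl((1+1/V)N_1,\;N_2\bigr),
  \]
  and mark quantities at $a'$ with a prime. Let $F$ be the probability
  that a server is free. Let $R$ be the probability that an arriving
  call of $P_1$ finds a free server and is refused.

  \emph{Safety forces refusals at $a'$.} As $t\to\infty$, safety gives
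  $\bE'[n_2]\ge N_2-o(1)$, and therefore $\bE'[n_1]\le N_1+o(1)$. Also
  $\bE'[n_2]\le tN_2F'$ and $\bE'[n_1]=t(1+1/V)N_1(F'-R')$. Hence
  \[
    tR'\ge1-\frac1{1+1/V}-o(1)=\frac1{V+1}-o(1).
  \]

  \emph{The refusals persist at $a$.} By the Markov chain tree theorem
  \cite{LR86}, the stationary probability of a state is proportional
  to the sum, over spanning trees directed towards that state, of the
  product of the transition rates on the tree. Passing from $a$ to
  $a'$ multiplies each rate by a factor in $[1,1+1/V]$, and so each
  product by a factor in $[1,e]$. No stationary probability grows by
  more than the factor $e$. Thus
  \begin{equation}
    \label{eq:R}
    tR\ge\frac1{e(V+1)}-o(1).
  \end{equation}

  \emph{The refusals are costly.} Work at the loads $a$, and write
  $H=H_{tN}$. Let $p_j=P(|n|=j)$, and let $\beta_j$ be the probability
  that an arriving call, of either provider, finds $|n|=j$ and is
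  blocked. Equating the flows between levels $j$ and $j+1$ gives
  $tN(p_j-\beta_j)=(j+1)p_{j+1}$. Let $B=\sum_j\beta_j$ be the overall
  blocking probability. Since $\sum_{j<N}\beta_j\ge RN_1/N\ge R/2$,
  Lemma~\ref{lem:H} yields
  \[
    B-E(N,tN)=\sum_{j<N}\beta_j\Bigl(1-\frac{H(j)}{H(N)}\Bigr)
    \ge\frac R2\Bigl(1-\frac{H(N-1)}{H(N)}\Bigr).
  \]
  Let $I_j=j-tj(1-E(j,tj))$ be the mean number of idle servers in an
  Erlang system with $j$ servers and load $tj$. For fixed $j\ge1$ we
  have $tI_j\to1$, and \eqref{eq:rec} gives $1-H(N-1)/H(N)=I_N/N$. At
  the loads $a$ the benchmark is full pooling. Therefore
  \[
    g_1^*+g_2^*=I_{N_1}+I_{N_2}-I_N=\frac{1+o(1)}t
  \]
  and
  \[
    (g_1^*+g_2^*)-(g_1+g_2)=tN\bigl(B-E(N,tN)\bigr)\ge\frac{tR}2\,I_N .
  \]
  Together with \eqref{eq:R}, this gives
  \begin{equation}
    \label{eq:total}
    \limsup_{t\to\infty}\;t(g_1+g_2)\le1-\frac1{2e(V+1)}<1-\gamma ,
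  \end{equation}
  where we used $V+1\le7N^2M/4$ for $N\ge2$. This proves the first
  claim.

  For the second, let
  $G_j(\psi)=\sum_{|n|=j}\psi(d(n))N_1^{n_1}N_2^{n_2}/(n_1!\,n_2!)$.
  Under a profile $\psi$, the mean number of idle servers at the loads
  $a$ is $G_{N-1}(\psi)/(tG_N(\psi))+O(t^{-2})$, uniformly in $\psi$.
  The ratio $G_{N-1}/G_N$ is continuous in $\psi$ and equals $1$ under
  full pooling. By Corollary~\ref{cor:unique}, the safe boundary
  configurations of the bounded overflow model converge to full
  pooling, so their total gain is $(1+o(1))/t$, uniformly. By
  Lemma~\ref{lem:source} they form an arc, with zero gain for $P_1$ at
  one end and zero gain for $P_2$ at the other. Choose the point of
  this arc that divides the total gain in the proportion $g_1:g_2$ (any
  point if $g_1=g_2=0$), and apply \eqref{eq:total}.
\end{proof}

\subsection{Unknown mean holding times}

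Theorem~\ref{thm:upper} uses one number that describes the traffic,
namely $\mu_1/\mu_2$. Our last result shows that no finite amount of
memory can replace it.

\begin{theorem}
  \label{thm:means}
  Suppose that a finite-memory rule is safe for all arrival rates and
  all holding time distributions that are mixtures of at most two
  exponentials. Fix any $\lambda_1,\lambda_2,\mu_1,\mu_2$ and
  $i\in\{1,2\}$. Then the infimum of $g_i$, over such distributions
  with means $1/\mu_1$ and $1/\mu_2$, is zero. In particular, if the
  rule is insensitive, then $g_1=g_2=0$ for all traffic.
\end{theorem}

The proof, in Appendix~\ref{app:means}, hides almost all of one
provider's load in rare and very long calls. Either these calls can
settle on a borrowed server, which harms the lender when their load is
large, or they cannot, and then the borrower gains almost nothing.

\section{Discussion}
\label{sec:discuss}

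\subsubsection*{Scope of the Guarantees}

All the guarantees concern the steady state, so they are relevant to
loads that change slowly. Pareto efficiency is meant within the two
models of \cite{NJMNP}; we do not claim that $x^*(\theta)$ is optimal
among rules tuned to a particular holding time distribution. A
guarantee at every volume from Theorem~\ref{thm:balance} needs the
exact mix. On a compact range of positive volumes, however,
QoS-stability is an open condition and survives small errors in the
mix.

\subsubsection*{Future Work}

Theorems~\ref{thm:upper} and~\ref{thm:lower} match in $M$ for fixed
$N_1$ and $N_2$. We have not determined how the required memory grows
with the number of servers, nor whether two memory states suffice in
Statement~1 of Theorem~\ref{thm:upper}. Theorem~\ref{thm:means} also
leaves one possibility open. A sensitive finite-memory rule might be
QoS-stable for all traffic, with gains that become arbitrarily small
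as the holding times become more variable.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Here $C$ denotes a positive constant that depends only on $N_1$ and
$N_2$ and may change from line to line. It suffices to treat $M$ above
such a constant. For smaller $M$ we use the three-state rule and take
$C\ge M$ in Statement~2.

\subsection{The boundary profiles}

For $r\in[0,N]$, let $\varphi_r$ be the bounded overflow profile with
$k_1=\min(N_1,N-r)$ and $k_2=\min(N_2,r)$. That is,
\[
  \varphi_r(d)=\clip{r-d+1}\quad(d>0),\qquad
  \varphi_r(d)=\clip{N-r+d+1}\quad(d<0).
\]
These are the profiles of the boundary configurations. As $r$ runs
between consecutive integers $l$ and $l+1$, exactly one value of
$\varphi_r$ changes, and it changes linearly. It is the value at
$d_l$, where $d_l=l+1$ if $l<N_2$ and $d_l=l-N$ otherwise. Writing
$D_l=D(\varphi_l,\theta)$, we have
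\[
  D_0<0<D_N,\qquad D_{l+1}-D_l=|d_l|\,b_{d_l}\theta^{d_l}>0 .
\]
For $1\le l\le N-1$, the quantity $D_l$ increases strictly in $\theta$
from $-\infty$ to $\infty$. Let $\theta_l$ be its zero. Then
$\theta_1>\dots>\theta_{N-1}$, and we set $\theta_0=\infty$ and
$\theta_N=0$.

If $\theta_{l+1}\le\theta\le\theta_l$, then $D_l\le0\le D_{l+1}$. With
$\Delta=D_{l+1}-D_l$, the profile of $x^*(\theta)$ is then
\begin{equation}
  \label{eq:star}
  \psi^*=\frac{D_{l+1}}\Delta\,\varphi_l+\frac{-D_l}\Delta\,\varphi_{l+1}.
\end{equation}
On this interval $\Delta\ge1/C$. This is clear for $1\le l\le N-2$,
when the interval is a compact subset of $(0,\infty)$. For $l=0$ we
have $\Delta=b_1\theta\ge b_1\theta_1$, and for $l=N-1$ we have
$\Delta=b_{-1}/\theta\ge b_{-1}/\theta_{N-1}$.

\subsection{Construction and proof of Statement~1}

Let $L=\lfloor(M-1)/(N-1)\rfloor$, which we may assume is at least
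$6N$, and let $m=(N-1)L$. Define $c_0=1$ and
\[
  c_{z+1}=\theta_l\,c_z\qquad\text{for }(l-1)L\le z<lL,\quad
  1\le l\le N-1 .
\]
We call this range of $z$ \emph{block} $l$. Put $c_z=0$ for
$z\notin\{0,\dots,m\}$.

For $0\le s\le m$, let
\[
  F_s(r)=\sum_d d\,b_d\,\frac{c_{s+d}}{c_s}\,\varphi_r(d).
\]
This function is continuous and nondecreasing in $r$, and
$F_s(0)\le0\le F_s(N)$. Let $r(s)$ be its smallest zero. Set $r(s)=0$
for $s<0$ and $r(s)=N$ for $s>m$. Then
\begin{equation}
  \label{eq:slice}
  \sum_d d\,b_d\,c_{s+d}\,\varphi_{r(s)}(d)=0
  \qquad\text{for every integer }s .
\end{equation}
Indeed, for $s<0$ only $d>0$ can contribute, and $\varphi_0$ vanishes
there. The case $s>m$ is symmetric.

The ratios $c_{z+1}/c_z$ are nonincreasing. So $c_{s+d}/c_s$ is
nonincreasing in $s$ for $d>0$ and nondecreasing in $s$ for $d<0$.
Hence $F_s(r)$ is nonincreasing in $s$, and $r(s)$ is nondecreasing.
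If $(l-1)L+N_1\le s\le lL-N_2$, then $F_s(r)=D(\varphi_r,\theta_l)$,
and so $r(s)=l$. Since $z-d$ lies between $z-N_2$ and $z+N_1$, we
obtain, for all $d$ and $1\le l\le N-1$,
\begin{equation}
  \label{eq:range}
  r(z-d)\ge l\ \text{ if }z\ge(l-1)L+N,\qquad
  r(z-d)\le l\ \text{ if }z\le lL-N .
\end{equation}

Now define
\[
  \psi_z(d)=\varphi_{r(z-d)}(d),\qquad 0\le z\le m .
\]
Given $z$, take the largest $l\in\{0,\dots,N-1\}$ with
$z\ge(l-1)L+N$. Either $l=N-1$ or $z<lL+N\le(l+1)L-N$. By
\eqref{eq:range}, all the numbers $r(z-d)$ lie in $[l,l+1]$. Only the
value of $\varphi_r$ at $d_l$ varies on this interval, so
\[
  \psi_z=\varphi_{\rho(z)},\qquad\text{where }\rho(z)=r(z-d_l).
\]
In particular, $\psi_z$ is a nontrivial profile, and $\rho(z)$ obeys
the bounds in \eqref{eq:range}.

Apply Lemma~\ref{lem:mix} to these $\psi_z$ and $c_z$. The resulting
rule has $m+1\le M$ states. Substituting $s=z-d$ and using
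\eqref{eq:slice},
\[
  \sum_zc_z\theta^{-z}D(\psi_z,\theta)
  =\sum_s\theta^{-s}\sum_d d\,b_d\,c_{s+d}\,\varphi_{r(s)}(d)=0 .
\]
So $\Psi_\theta$ is balanced for every $\theta$, and Statement~1
follows from Theorem~\ref{thm:balance}.

\subsection{Proof of Statement~2}

Write $\Psi_\theta=\sum_{j=0}^N\alpha_j\varphi_j$, where the numbers
$\alpha_j=\sum_zw_z(1-|\rho(z)-j|)^+$ form a probability vector. Fix
$l$ with $\theta_{l+1}\le\theta\le\theta_l$, and put
$u=\max(\theta,1/\theta)$. We first show that
\begin{equation}
  \label{eq:tails}
  \sum_{j<l}\alpha_j\le\frac{C\alpha_l}{Lu^N},
  \qquad
  \sum_{j>l+1}\alpha_j\le\frac{C\alpha_{l+1}}{Lu^N}.
\end{equation}

For the first bound we may assume that $l\ge1$. Put $z_0=(l-1)L+N$. By
\eqref{eq:range}, only $z<z_0$ contributes to the left side. The ratio
$w_{z+1}/w_z$ equals $\theta_l/\theta\ge1$ on block $l$, and is at
least $\theta_{l-1}/\theta_l>1$ on any earlier block. Hence
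$\sum_{z<z_0}w_z\le Cw_{z_0}$. On the other hand, $\rho(z)=l$ for
$z_0+N\le z\le lL-N$, so
\[
  \alpha_l\ge(L-3N)(\theta_l/\theta)^Nw_{z_0}.
\]
Since $\theta\le\theta_l$, we have
$u\theta/\theta_l\le\max(\theta_l,1/\theta_l)$, and the first bound
follows.

For the second bound we may assume that $l+1\le N-1$. Put
$z_1=(l+1)L-N$. Only $z>z_1$ contributes, and in the same way
\[
  \sum_{z>z_1}w_z\le Cw_{z_1},\qquad
  \alpha_{l+1}\ge(L-3N)(\theta/\theta_{l+1})^Nw_{z_1},\qquad
  u\theta_{l+1}/\theta\le C .
\]
This proves \eqref{eq:tails}.

We have $|D_j|\le Cu^N$ and $\Delta\ge1/C$. So \eqref{eq:tails} gives,
for a suitable $\eta=C/L$,
\[
  \alpha_l+\alpha_{l+1}\ge1-\eta,\qquad
  \sum_{j<l}\alpha_j|D_j|\le\eta\alpha_l\Delta,\qquad
  \sum_{j>l+1}\alpha_j|D_j|\le\eta\alpha_{l+1}\Delta .
\]
We may assume that $\eta\le1/4$. Balance says that
$\sum_j\alpha_jD_j=0$. As $D_j\le0$ for $j\le l$ and $D_j\ge0$ for
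$j>l$, it follows that
\[
  -\eta\alpha_{l+1}\Delta\le\alpha_lD_l+\alpha_{l+1}D_{l+1}
  \le\eta\alpha_l\Delta .
\]
The middle expression equals both
$(\alpha_l+\alpha_{l+1})D_{l+1}-\alpha_l\Delta$ and
$(\alpha_l+\alpha_{l+1})D_l+\alpha_{l+1}\Delta$. Using
$(1-\eta)/(1+\eta)\ge1-2\eta$, we get
\[
  \alpha_l\ge(1-2\eta)\frac{D_{l+1}}\Delta,\qquad
  \alpha_{l+1}\ge(1-2\eta)\frac{-D_l}\Delta .
\]
Comparison with \eqref{eq:star} shows that
\begin{equation}
  \label{eq:split}
  \Psi_\theta=(1-2\eta)\psi^*+2\eta\,\psi',
\end{equation}
where $\psi'$ is a convex combination of the $\varphi_j$, and hence a
profile. It is balanced because $\Psi_\theta$ and $\psi^*$ are. By
Theorem~\ref{thm:balance}, its gains are nonnegative.

It remains to compare normalizing constants. For $d>0$ we have
$\psi'(d)\theta^d\le C$. This is immediate if $\theta\le1$. If
$\theta>1$, balance gives
$d\,b_d\theta^d\psi'(d)\le\sum_{j<0}|j|\,b_j$. Therefore
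\[
  \psi'(d)\,W(N_1+d,n_2)\le C\,W(N_1,n_2+d)
  \qquad(0\le n_2\le N_2-d).
\]
The state on the right has no loan, so its weight $W$ is a term of
$G(\psi^*)$. The symmetric bound holds for $d<0$. Summing over states
gives $G(\psi')\le C\,G(\psi^*)$.

By \eqref{eq:gain}, both $G(\psi)$ and $G(\psi)g_i(\psi)$ are linear
in $\psi$. So \eqref{eq:split} yields
\[
  g_i\ge
  \frac{(1-2\eta)G(\psi^*)}{(1-2\eta)G(\psi^*)+2\eta\,G(\psi')}\;g_i^*
  \ge(1-C\eta)\,g_i^* .
\]
Since $\eta\le C/M$, this completes the proof. \qed

\section{Proof of Theorem~\ref{thm:means}}
\label{app:means}

By symmetry we take $i=2$. The proof uses the standard method of
averaging a Markov chain with two time scales; we include the details.

\subsection{Nested classes}

Let $\Gamma_l$ be the subgraph of $\Gamma$ induced by the states with
$n_2\ge l$. A \emph{class of level $l$} is a closed communicating
class of $\Gamma_l$; classes of different levels are regarded as
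distinct. Every class of level $l$ contains a state with $n_2=l$,
because calls of $P_2$ can depart. The only class of level $0$ is
$\Gamma$, and we call it \emph{nested}. A class of level $l+1$ is
\emph{nested} if it is contained in a nested class of level $l$, which
is then its \emph{parent}. The nested classes form a tree. Its depth
$l^*$ depends on the rule but not on the traffic.

Let $P_1$ have exponential holding times. Given $\delta,A>0$ and
$\varepsilon\in(0,1)$, let each call of $P_2$ be
\begin{itemize}
\item \emph{short} with probability $1-\varepsilon$, and then
  exponential with rate $(1-\varepsilon)\lambda_2/\delta$;
\item \emph{long} with probability $\varepsilon$, and then exponential
  with rate $\varepsilon\lambda_2/A$.
\end{itemize}
The two kinds offer loads $\delta$ and $A$, so $a_2=\delta+A$ for
every $\varepsilon$. The rule does not observe the kind of a call.

\begin{lemma}
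  \label{lem:slow}
  As $\varepsilon\to0$, the stationary law of the number of long calls
  converges to a law proportional to $f_lA^l/l!$ on
  $\{0,\dots,l^*\}$, where $1=f_0\ge f_1\ge\dots\ge f_{l^*}>0$ and the
  $f_l$ do not depend on $A$.
\end{lemma}

\begin{proof}
  The state is $(x,l)$, where $l$ is the number of long calls and
  $x\in\Gamma_l$. The generator has the form $Q_0+\varepsilon Q_1$.
  Under $Q_0$, which does not depend on $A$, the number $l$ is
  constant and the transition graph of $x$ is exactly $\Gamma_l$. For
  a class $K$, let $\pi_K$ be its stationary law under $Q_0$, and let
  $h_K$ give the probability of absorption in $K$ under $Q_0$.

  Let $\pi$ be a limit point of the stationary laws
  $\pi^\varepsilon$. Then $\pi Q_0=0$, so $\pi=\sum_Kp_K\pi_K$ for a
  probability vector $p$. Since $Q_0h_K=0$, we have
  $\pi^\varepsilon Q_1h_K=0$, and hence $\pi Q_1h_K=0$ for all $K$.
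  These equations say that $p$ is stationary for the following chain
  on classes. From $K$, make a transition that changes $l$, at its
  $Q_1$-rate averaged over $\pi_K$, and then follow $Q_0$ until
  absorption. Transitions in $Q_1$ that keep $l$ fixed stay inside $K$
  and contribute nothing.

  Let $K$ be a nested class of level $l$. The admission of a long call
  is an edge of $\Gamma_l$, so it keeps $x$ in $K$, as do all later
  moves in $\Gamma_{l+1}$. It therefore leads to a child $K'$ of $K$.
  Write its rate as $\lambda_2q(K,K')$. The numbers $q(K,K')$ do not
  depend on $A$, and $\sum_{K'}q(K,K')\le1$. Each is positive. To see
  this, take a path inside $K$ from a state with $n_2=l$ to $K'$. Its
  last exit from $\{n_2=l\}$ is an admission of $P_2$, and the rest of
  the path lies in $\Gamma_{l+1}$.

  From $K'$, long calls depart at total rate $(l+1)\lambda_2/A$. Such
  a departure is an edge of $\Gamma_l$ that starts in $K$, so it leads
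  back to $K$. Thus the chain on classes cannot leave the tree. It can
  reach the root from every class, by departures of long calls, so $p$
  is unique and is supported on the tree. Detailed balance on the
  edges of the tree gives
  \[
    p_{K'}=p_K\,q(K,K')\,\frac A{l+1}.
  \]
  Let $f_l$ be the sum, over the nested classes of level $l$, of the
  product of the $q$'s along the path from the root. These numbers
  have the stated properties.
\end{proof}

\subsection{Completion of the proof}

Suppose first that $l^*\ge N_2+1$. Choose the traffic of $P_1$ so that
on its own it carries more than $N_1-\tfrac12$ Erlangs, and fix any
$\lambda_2$ and $\delta$. As $A\to\infty$, the law in
Lemma~\ref{lem:slow} concentrates at $l^*$. So for large $A$, and then
small $\varepsilon$, we have $\bE[n_2]>N_2+\tfrac12$. This forces
$\bE[n_1]<N_1-\tfrac12$ and $g_1<0$, contrary to safety. Hence
$l^*\le N_2$.

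Now take the given $\lambda_1,\lambda_2,\mu_1,\mu_2$, any
$\delta\in(0,a_2)$, and $A=a_2-\delta$. The law in
Lemma~\ref{lem:slow} is the Erlang occupancy law for $N_2$ servers and
load $A$, reweighted by a nonincreasing function. Its mean is
therefore at most $A(1-E(N_2,A))$. Since the carried load of an Erlang
system increases with the offered load, this is at most
$a_2(1-E(N_2,a_2))$. The mean number of short calls is at most
$\delta$. By \eqref{eq:gain},
\[
  \limsup_{\varepsilon\to0}g_2\le\delta .
\]
As $\delta$ is arbitrary and $g_2\ge0$ by safety, the infimum of $g_2$
is zero. For an insensitive rule, $g_2$ is the same for all
distributions with the given means, and so it equals zero. \qed

\end{document}
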